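# Marginal independence testing with missing responses in reproducing kernel Hilbert spaces: when exact tests exist and how much power they can have

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohort studies often test one covariate at a time against an outcome whose probability of being observed, $\pi$, depends on all the covariates. Ordinary permutation calibration then fails. We ask whether any test can have exactly its nominal size in this problem, and at what cost. Let $\varepsilon$ be the infimum of $\pi$ over the covariate space and let $\kappa$ bound $E(1/\pi)$. There are three main findings. i) When $\pi$ is known, the smallest dependence that exact tests can detect, measured by the square root of the Hilbert–Schmidt independence criterion (HSIC), has order $\sqrt{\kappa/n}+1/(n\varepsilon)$. Rejection sampling needs $(n\varepsilon)^{-1/2}$, while conservative tests need only $\sqrt{\kappa/n}$. ii) If $n\varepsilon^2\to\infty$, an exact test attains the local power of the HSIC test built on the efficient estimator. iii) If $\pi$ is logistic with an unknown coefficient on a continuous covariate other than the tested one, every exact test has power equal to its size. A conservative test remains valid in finite samples and still attains the local power in ii).

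## Motivation and outline of contributions

Permutation tests are attractive for complex clinical data because they are correctly calibrated for every distribution and sample size. When patients are lost to follow-up, they are usually replaced by inverse probability weighting and a bootstrap. It is natural to hope that a better permutation scheme could restore the exact guarantee.

We show that this depends on the smallest response probability that the mechanism allows, even if no patient in the population has that probability. We determine the dependence up to constants and construct tests that attain it. We also treat the logistic mechanism with unknown coefficients, which is the usual model in applications.

## 1 Introduction

Matabuena, Félix, Meijide-Garcia and Gude [1] study glycosylated hemoglobin five years ahead in 581 patients, about 40% of whom lack this outcome. They reweight HSIC [2] by inverse response probabilities. They remark that permutations cannot generally calibrate the statistic, and they use a bootstrap, first with a known mechanism and then with a logistic one.

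Write $X$ for the covariates, $Y$ for the response and $R$ for the indicator that $Y$ is observed, with $R\perp Y\mid X$. The global hypothesis $X\perp Y$ causes no difficulty, since it implies $Y\perp(X,R)$ and the observed responses can be permuted. The analysis in [1], however, tests covariates one at a time. Then $X=(A,Z)$, the hypothesis is $A\perp Y$, and $Z$ may affect both the response and the dropout.

For example, let $A$ and $Y$ be independent fair bits and let $Z=Y$. Suppose the response is observed with probability $0.9$ if $A=Z$ and $0.3$ otherwise. Then 40% of responses are missing at each value of $A$, so weights fitted on $A$ alone are constant. Yet $A=Y$ in 75% of the complete cases.

### 1.1 Exact tests under selection

With complete data, permutation tests detect the square root of HSIC at the optimal rate $n^{-1/2}$ [3, 4]. Weighted permutations remain exact when selection is a known function of the two tested variables [5]. They are also available for conditional null hypotheses [7, 8]. Neither setting covers a marginal hypothesis with selection on a third variable. Recent kernel and independence tests for incomplete data treat responses missing completely at random [9] or take a worst case over the missing values [10].

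The closest work is that of Thams, Saengkyongam, Pfister and Peters [6]. They apply a complete-data test to a weighted resample of size $o(\sqrt n)$. For bounded weights they also use rejection sampling, which preserves the level exactly but here retains only about $n\varepsilon$ patients. To our knowledge, it was not known whether an exact test can do better.

### 1.2 Tools from related problems

Studying tests of constant size by analytic continuation goes back to Linnik [11]. Our impossibility results differ from that of Shah and Peters [12], because powerful conservative tests exist in our problem. Romano and Wolf [13] showed that conservative finite-sample validity is compatible with efficiency for a bounded mean.

Our constructions borrow several ideas:

- betting on a kernel witness function [14];
- the hedging proof of the central limit theorem [15], and the representation of tests by bounded martingales [16];
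- augmented weighting [17] and worst-case bounds for unobserved responses [18];
- optimizing over a confidence set for a nuisance parameter [19].

### 1.3 Summary of the results

Let $(A,Z,Y)$ have an arbitrary law $P$ on a product of standard Borel spaces. Thus $A$ may be a glucodensity, the distribution-valued covariate of [1]. We observe $n$ independent copies of $(X,R)$, together with $Y$ when $R=1$, where
$$\mathbb P(R=1\mid X,Y)=\pi(X)>0 .$$
Put $\varepsilon(a)=\inf_z\pi(a,z)$, assumed measurable, and $\varepsilon=\inf_a\varepsilon(a)$.

A test $T\in[0,1]$ is the probability of rejecting given the data. It is **valid** if $E_PT\le\alpha$ whenever $A\perp Y$. It is **exact** (classically, similar) if $E_PT=\alpha$ whenever $A\perp Y$.

Any test calibrated by exchangeable copies of a statistic, or by its conditional null law, becomes exact after random tie-breaking. This can only increase its power. Our negative results therefore apply to all such permutation schemes.

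- **Limits of exact tests.** The power of any exact test exceeds $\alpha$ by at most $\{(1+\Delta)^n-1\}/2$, where $\Delta$ is a distance from independence weighted by $\varepsilon(A)$ (Theorem 2). This identifies the alternatives that exact tests can detect (Corollary 3).

- **Optimal rates.** Over laws with $E(1/\pi)\le\kappa$, the minimax detection radii in $\mathrm{HSIC}^{1/2}$ are
$$\rho_{\rm valid}\asymp 1\wedge\sqrt{\frac{\kappa}{n}},\qquad \rho_{\rm exact}\asymp 1\wedge\Big(\sqrt{\frac{\kappa}{n}}+\frac1{n\varepsilon}\Big).$$
The second is attained by a $p$-value that is exactly uniform under the null (Theorems 4 and 5).

- **No loss of local power.** If $n\varepsilon^2\to\infty$, an exact test is asymptotically equivalent to the weighted HSIC test or to its efficient augmented version. Without any condition on $\varepsilon$, the same test is valid (Theorem 6).

- **Unknown logistic mechanism.** Exact tests are powerless, even with bounded covariates (Theorem 7). Valid tests can still match the efficient augmented test (Theorem 8).

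Formal statements and proofs are in the Appendix.

## 2 Missing data tests

### 2.1 The dependence measure

Take measurable kernels for $A$ and $Y$, bounded by one, with separable reproducing kernel Hilbert spaces and feature maps $\phi$ and $\psi$. Define
$$\mu_A=E\phi(A),\qquad \mu_Y=E\psi(Y),\qquad C=E\{\phi(A)\otimes\psi(Y)\}-\mu_A\otimes\mu_Y .$$
Then $\mathrm{HSIC}=\|C\|^2\le1$, and $C=0$ under the null. We write $\pi_i=\pi(X_i)$.

Our tests start with rejection probability $\alpha$ and update it by amounts whose conditional mean under the null is zero. Patients with $\pi_i$ below a threshold $\tau\in(0,1]$ are handled by a worst-case penalty. If $\tau\le\varepsilon$ there are no such patients, and the test is exact.

### 2.2 An exactly uniform $p$-value

**Algorithm 1.** Choose $\tau$ and $\kappa\ge1$. Set $J=\lfloor n/4\rfloor$ and $\lambda=\frac14\min\{\tau,(\kappa J)^{-1/2}\}$.

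1. Form $2J$ disjoint pairs of patients. For each pair $(i,i')$ compute
$$\xi=\frac{R_i\mathbf 1\{\pi_i\ge\tau\}}{\pi_i}\,\{\phi(A_i)-\phi(A_{i'})\}\otimes\psi(Y_i).$$
2. Let $\bar\xi$ be the average over the first $J$ pairs. Put $e=\bar\xi/\|\bar\xi\|$, or $e=0$ if $\bar\xi=0$.
3. For each remaining pair compute $W=\langle e,\xi\rangle-2\cdot\mathbf 1\{\pi_i<\tau\}$. Call these values $W_1,\dots,W_J$.
4. Starting from $F_0(u)=u$ on $[0,1]$, set
$$F_j(u)=F_{j-1}(u)+\lambda W_jF_{j-1}(u)\{1-F_{j-1}(u)\}.\tag{1}$$
5. Return $p=F_J^{-1}(V)$, where $V$ is an independent uniform variable.

Only one inverse weight appears in $\xi$, because $A$ is always observed.

### 2.3 Recovering the power of the weighted HSIC test

Let $m(x)$ be a working model for $m^*(x)=E\{\psi(Y)\mid X=x\}$, with $\|m(x)\|\le1$. It may be fitted on separate data, and we treat it as fixed. Define
$$U_i=m(X_i)+\frac{R_i}{\pi_i}\{\psi(Y_i)-m(X_i)\},$$
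$$I_i=\{\phi(A_i)-\mu_A\}\otimes(U_i-\mu_Y),\qquad L_n=n^{-1/2}\sum_{i=1}^nI_i .$$

Our benchmark rejects when $\|L_n\|$ exceeds its limiting null quantile. For $m\equiv\mu_Y$, this is the first-order form of the normalized weighted HSIC test of [1] with known $\pi$. For $m=m^*$, the variable $I_i-C$ is the efficient influence function for $C$ [17].

**Algorithm 2.** Choose an integer $\ell$ with $1/\ell<\alpha<1-1/\ell$. Put $\tau=\min(1,\ell^4/\sqrt n)$ and $b=10\ell^2/(\tau\sqrt n)$. Let $U_i^\tau=U_i$ if $\pi_i\ge\tau$, and $U_i^\tau=m(X_i)$ otherwise.

1. Form $K=\lfloor n/\ell\rfloor$ blocks of $\ell$ patients. Use $J_0=\lceil K/\ell\rceil$ as pilot blocks and $J=K-J_0$ as main blocks. With $\bar\phi$ the block average of $\phi(A_i)$, compute for each block
$$\xi=\frac1{\sqrt n}\sum_i\{\phi(A_i)-\bar\phi\}\otimes U_i^\tau,\qquad d=\frac4{\sqrt n}\,\#\{i:\pi_i<\tau\}.$$
2. Put $\hat\Gamma=(J/J_0)\sum_{\rm pilot}\xi\otimes\xi$ and let $\hat G\sim\mathcal N(0,\hat\Gamma)$. With $N(s)=(1+\|s\|^2)^{1/2}$ and $\Phi$ the standard normal distribution function, define
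$$v(s)=\frac1\ell+\Big(1-\frac2\ell\Big)\Phi\big(\ell\{N(s)-\hat t\}\big),\qquad u_j(s)=E_{\hat G}\,v\big(s+\sqrt{1-j/J}\,\hat G\big).$$
Here $\hat t$ is the unique value for which $u_0(0)=\alpha$.
3. On the main blocks put $S_j=\xi_1+\dots+\xi_j$ and $M_0=\alpha$. If $b\le M_{j-1}\le1-b$, set
$$M_j=M_{j-1}+\langle\nabla u_j(S_{j-1}),\xi_j\rangle-\ell d_j.\tag{2}$$
Otherwise set $M_j=M_{j-1}$.
4. Return $T=M_J$.

If the sample is too small for these steps, return $T=\alpha$.

### 2.4 Unknown logistic mechanism

Suppose that $\pi=\pi_{\theta_0}$, where $\pi_\theta(x)=1/(1+e^{-\theta^\top w(x)})$ and $w(x)$ is a known vector of fixed dimension.

**Algorithm 3.**

1. Form the confidence set
$$\hat\Theta=\Big\{\theta:\ \Big\|\sum_i\{R_i-\pi_\theta(X_i)\}w(X_i)\Big\|^2\le\frac\ell4\sum_i\|w(X_i)\|^2\Big\}.$$
2. Construct the functions $u_j$ of Algorithm 2 at level $\alpha-1/\ell$. Weight the pilot blocks with their own maximum likelihood estimate of $\theta$, taken to be zero if it does not exist.
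3. Keeping these functions fixed, run the main blocks with $\pi_\theta$ and $M_0=\alpha-1/\ell$, and call the result $T_\theta$.
4. Return $T=\inf_{\theta\in\hat\Theta}T_\theta$.

Return zero if $\hat\Theta$ is empty or the steps are undefined.

## 3 Analysis of a binary example

Let $A$ and $Y$ be fair bits with correlation $\delta$. Suppose that every patient in the population responds with probability $0.6$. Suppose also that, for each value of $A$, the known mechanism assigns its minimum $\varepsilon$ to a value of $Z$ that never occurs in this population. Theorem 2 then applies with $\Delta=\varepsilon\delta$.

Take $n=581$, $\delta=0.2$ and $\varepsilon=0.001$. Every exact 5% test has power at most
$$0.05+\tfrac12(e^{0.1162}-1)<0.112 .$$
An analyst who knew that the extreme profile never occurs could use the complete cases, with power about $0.96$ by the normal approximation.

The table shows the order of the detectable dependence when $\kappa$ is bounded and $\varepsilon=n^{-s}$.

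| | $0\le s\le 1/2$ | $1/2<s<1$ | $s\ge1$ |
|---|---|---|---|
| Rejection sampling | $n^{-(1-s)/2}$ | $n^{-(1-s)/2}$ | $1$ |
| Best exact test | $n^{-1/2}$ | $n^{-(1-s)}$ | $1$ |
| Best valid test | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

If $n\varepsilon^2\to0$ and $\delta=O(n^{-1/2})$, the power of every exact test tends to $\alpha$. Thus $\varepsilon\asymp n^{-1/2}$ is the boundary for exactness without loss of local power. For fixed $\varepsilon$, rejection sampling has the right rate, but its efficiency relative to Algorithm 2 in this example is $\varepsilon/0.6$.

## 4 Discussion

The obstruction to exactness is algebraic. The rejection probability is a polynomial in the law of the data, so exactness extends to signed measures. Dependence can then be cancelled by negative mass placed where responses are rarely observed. The argument does not apply to an inequality, which explains the gap between exact and valid tests. It does not rule out approximately correct bootstrap calibration.

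The tests are randomized and depend on the order of the patients, although both effects vanish asymptotically in Theorems 6 and 8. The tuning of Algorithms 2 and 3 was chosen to simplify the proofs and is not intended for cohorts of a few hundred patients. We report no simulations, and we do not study the cost of the infimum in Algorithm 3. The best limiting power of exact tests when $\varepsilon\sqrt n$ tends to a positive constant remains open.

## 5 Conclusion and practical implications

When response probabilities are set by design, keeping them well above $n^{-1/2}$ allows exact marginal tests with no first-order loss of power. When dropout follows an unknown logistic model in continuous covariates, no permutation scheme can be both exact and useful. A finite-sample guarantee must then take the form of an inequality, and it costs no local power.

## References

1. M. Matabuena, P. Félix, C. Meijide-Garcia and F. Gude (2020). Glucose values prediction five years ahead with a new framework of missing responses in reproducing kernel Hilbert spaces, and the use of continuous glucose monitoring technology. arXiv:2012.06564.
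2. A. Gretton, K. Fukumizu, C. H. Teo, L. Song, B. Schölkopf and A. Smola (2007). A kernel statistical test of independence. *NeurIPS*.
3. I. Kim and A. Schrab (2023). Differentially private permutation tests: applications to kernel methods. arXiv:2310.19043.
4. C. Domingo-Enrich, R. Dwivedi and L. Mackey (2025). Cheap permutation testing. arXiv:2502.07672.
5. Y. Tenzer, M. Mandel and O. Zuk (2022). Testing independence under biased sampling. *JASA* 117.
6. N. Thams, S. Saengkyongam, N. Pfister and J. Peters (2023). Statistical testing under distributional shifts. *JRSS B* 85.
7. P. Rosenbaum (1984). Conditional permutation tests and the propensity score in observational studies. *JASA* 79.
8. T. Berrett, Y. Wang, R. Barber and R. Samworth (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B* 82.
9. M. Cuparić, B. Milošević and J. Radojević (2026). Testing independence in the presence of missing data: high-dimensional case. arXiv:2604.22980.
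10. Y. Zeng, N. Adams and D. Bodenham (2024). MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531.
11. Yu. V. Linnik (1968). *Statistical Problems with Nuisance Parameters*. AMS.
12. R. Shah and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
13. J. Romano and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.
14. A. Podkopaev, P. Blöbaum, S. Kasiviswanathan and A. Ramdas (2023). Sequential kernelized independence testing. *ICML*.
15. G. Shafer and V. Vovk (2001). *Probability and Finance: It's Only a Game!* Wiley.
16. N. Koning and S. van Meer (2025). Anytime validity is free: inducing sequential tests. Preprint.
17. J. Robins, A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
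18. C. Manski (1989). Anatomy of the selection problem. *J. Human Resources* 24.
19. R. Berger and D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.

## Appendix: Exactness and power

### A.1 Known mechanism

Write $P^\pi$ for the law of one observation. The map $P\mapsto P^\pi$ is linear and extends to signed measures. We write $\|\nu\|_1$ for the total mass of $|\nu|$.

**Lemma 1.** *Let $T$ be exact. Suppose that, under $P$, the variable $A$ takes finitely many values $a_j$ with probabilities $p_j$. Let $Q_j$ be the law of $Y$ given $A=a_j$. Let $Q$ be a probability measure with $Q\ge\eta Q_j$ for all $j$ and some $\eta>0$. For arbitrary points $z_j$, put*
$$\nu=\sum_jp_j\,\delta_{(a_j,z_j)}\otimes(Q-Q_j).$$
*Then*
$$\int T\,d(P^\pi+\nu^\pi)^{\otimes n}=\alpha.\tag{3}$$
*The measure $\nu^\pi$ vanishes on $\{R=0\}$, equals $\pi\nu$ on $\{R=1\}$, and has total mass zero.*

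*Proof.* Define
$$P_t=tP+\sum_jp_j\,\delta_{(a_j,z_j)}\otimes(Q-tQ_j).$$
For $0\le t\le\eta$ this is a probability measure whose $(A,Y)$-marginal is $P_A\otimes Q$. The polynomial $t\mapsto\int T\,d(P_t^\pi)^{\otimes n}$ therefore equals $\alpha$ on an interval, and hence everywhere. Taking $t=1$ gives (3). The last assertion holds because each $Q-Q_j$ has total mass zero. ∎

**Theorem 2.** *Let $T$ be exact. For every law $P$ and every probability measure $Q$ for the response,*
$$|E_PT-\alpha|\le\tfrac12\{(1+\Delta)^n-1\},\qquad \Delta=E_P\big[\varepsilon(A)\,\|P_{Y\mid A}-Q\|_1\big].$$

*Proof.* First take $P$ and $Q$ as in Lemma 1. The measure $(P^\pi+\nu^\pi)^{\otimes n}-(P^\pi)^{\otimes n}$ has total mass zero. By expansion of the product, its norm is at most $(1+\|\nu^\pi\|_1)^n-1$, where
$$\|\nu^\pi\|_1=\sum_jp_j\,\pi(a_j,z_j)\,\|Q-Q_j\|_1 .$$
Integrate $T-\frac12$ against it, use (3), and take the infimum over the $z_j$. This gives the bound. To remove the condition on $Q$, apply it to $(1-s)Q+sP_Y$ and let $s\downarrow0$.

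For general $P$, draw $A'_1,\dots,A'_k$ independently from $P_A$ and put $P_k=k^{-1}\sum_iP(\,\cdot\mid A=A'_i)$. The bound holds for $P_k$. Its value of $\Delta$ is at most 2 and converges almost surely to that of $P$.

A sample of size $n$ from $P_k$ uses distinct mixture indices with probability at least $1-n^2/k$. On this event, after averaging over the $A_i'$, it is a sample from $P$. Hence $E(E_{P_k}T)\to E_PT$, and bounded convergence completes the proof. ∎

**Corollary 3.** *Let $D=\{\varepsilon(A)>0\}$. If $P(D)=0$, or if $A$ and $Y$ are independent given $D$, every exact test has power $\alpha$ at $P$. Otherwise some sequence of exact tests has power tending to one at $P$.*

*Proof.* In the first case $\Delta=0$, taking $Q$ to be the law of $Y$ given $D$ when $P(D)>0$.

In the second case, retain each complete case with probability $\varepsilon(A)/\pi(X)$. Given their number, the retained pairs are independent with law proportional to $\varepsilon(a)P_{AY}(da,dy)$. This is a product law under every null. Under $P$ it is not, so some indicator of $A$ is correlated with some indicator of $Y$. Fisher's randomized exact test for these indicators is exact, and it is consistent at $P$. ∎

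**Theorem 4.** *Let $n\ge4$. Under the null, the $p$-value of Algorithm 1 satisfies $\mathbb P(p\le\alpha)\le\alpha$ for all $\alpha$. It is exactly uniform if $\tau\le\varepsilon$.*

*For $\alpha,\beta\in(0,1)$ there is a constant $B=B(\alpha,\beta)$ such that $\mathbb P(p\le\alpha)\ge1-\beta$ whenever $E\{1/\max(\pi,\tau)\}\le\kappa$ and*
$$\|C\|\ge8\,P(\pi<\tau)+B\Big(\sqrt{\frac\kappa n}+\frac1{n\tau}\Big).$$

*Proof.* Put $q=P(\pi<\tau)$. The unweighted variable $\xi^\circ=\{\phi(A_i)-\phi(A_{i'})\}\otimes\psi(Y_i)$ has mean $C$ and norm at most 2. Also $E\xi=E[\xi^\circ\mathbf 1\{\pi_i\ge\tau\}]$. Consequently
$$\langle e,C\rangle-4q\le E(W\mid e)\le\langle e,C\rangle,\qquad |W|\le\frac2\tau,\qquad E(W^2\mid e)\le4\kappa.\tag{4}$$

Since $|\lambda W_j|\le\frac12$, each map $u\mapsto u+\lambda W_ju(1-u)$ is an increasing bijection of $[0,1]$. So is their composition $F_J$, and therefore $\mathbb P(p\le\alpha)=EF_J(\alpha)$. If $C=0$, then (1) and (4) show that $F_j(\alpha)$ is a supermartingale starting at $\alpha$. It is a martingale if $q=0$. This proves the assertions under the null.

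For power, let $|x|\le\frac12$ and $0<u<1$. Then
$$\operatorname{logit}\{u+xu(1-u)\}-\operatorname{logit}u=\log\{1+x(1-u)\}-\log(1-xu)\ge x-x^2 .$$
By (4), $J\lambda^2E(W^2\mid e)\le\frac14$. Apply Chebyshev's inequality to $\sum\lambda W_j$ and Markov's inequality to $\sum\lambda^2W_j^2$. With probability at least $1-\beta/2$,
$$\operatorname{logit}F_J(\alpha)\ge\operatorname{logit}\alpha+J\lambda E(W\mid e)-2/\beta .$$

Next, $\|E\xi-C\|\le2q$ and $E\|\bar\xi-E\xi\|^2\le4\kappa/J$. Moreover $\langle e,C\rangle\ge\|C\|-2\|\bar\xi-C\|$. Hence, with probability at least $1-\beta/4$,
$$E(W\mid e)\ge\|C\|-8q-8\sqrt{\kappa/(\beta J)} .$$
Finally, $J\ge n/8$ and $1/(J\lambda)=4\max\{1/(J\tau),\sqrt{\kappa/J}\}$. For $B$ large enough, the two events together imply $F_J(\alpha)\ge1-\beta/4$. Thus $EF_J(\alpha)\ge1-\beta$. ∎

The theorem also covers weights with infinite variance. If $P(\pi<t)=O(t^s)$ with $0<s<1$, the choices $\tau=n^{-1/(1+s)}$ and $\kappa\asymp\tau^{s-1}$ give a valid test that detects $\|C\|$ of order $n^{-s/(1+s)}$.

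Fix $\alpha+\beta<1$. Let $\rho_{\rm valid}$ be the infimum of those $\rho$ for which some valid test has power at least $1-\beta$ at every $P$ with $E(1/\pi)\le\kappa$ and $\|C\|\ge\rho$. Define $\rho_{\rm exact}$ in the same way. Both are at most one, since $\|C\|\le1$.

**Theorem 5.** *Suppose that $\phi(a_0)\ne\phi(a_1)$ and $\psi(y_0)\ne\psi(y_1)$ for some $a_0,a_1,y_0,y_1$. Suppose that both functions $\pi(a_j,\cdot)$ take every value in $(\varepsilon,\frac12]$. For $2\le\kappa<1/\varepsilon$, with $1/0=\infty$,*
$$\rho_{\rm valid}\asymp1\wedge\sqrt{\frac\kappa n},\qquad\rho_{\rm exact}\asymp1\wedge\Big(\sqrt{\frac\kappa n}+\frac1{n\varepsilon}\Big).$$
*The constants depend only on $\alpha$, $\beta$ and the two distances between features. The upper bounds hold for every mechanism.*

*Proof.* The upper bounds are trivial for $n<4$, and the second is trivial for $\varepsilon=0$. Otherwise apply Theorem 4. For exact tests take $\tau=\varepsilon$. For valid tests take $\tau=(\kappa n)^{-1/2}$, so that $P(\pi<\tau)\le\kappa\tau=\sqrt{\kappa/n}$.

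For the lower bounds, choose $z_j$ with $\pi(a_j,z_j)=1/\kappa$. Under $P_\delta$, let $X$ be uniform on the two points $(a_j,z_j)$. Given $A=a_j$, let $Y=y_j$ with probability $(1+\delta)/2$, and $Y=y_{1-j}$ otherwise. Then $P_0$ is a null law, $E(1/\pi)=\kappa$, and
$$\|C\|=\frac\delta4\|\phi(a_1)-\phi(a_0)\|\,\|\psi(y_1)-\psi(y_0)\|,\qquad\chi^2(P_\delta^\pi,P_0^\pi)=\frac{\delta^2}\kappa .$$
Every valid test therefore has power at most $\alpha+\frac12(e^{n\delta^2/\kappa}-1)^{1/2}$. This is below $1-\beta$ when $\delta$ is a small multiple of $1\wedge\sqrt{\kappa/n}$.

With $Q$ uniform on $\{y_0,y_1\}$, Theorem 2 has $\Delta=\varepsilon\delta$. Every exact test has power at most $\alpha+\frac12(e^{n\varepsilon\delta}-1)$. This is below $1-\beta$ when $\delta$ is a small multiple of $1\wedge(n\varepsilon)^{-1}$. Exact tests are valid, so both lower bounds apply to them. ∎

After rejection sampling, the divergence in this proof becomes $\varepsilon\delta^2$. Any valid test based on the retained pairs therefore needs dependence of order at least $1\wedge(n\varepsilon)^{-1/2}$.

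We now turn to local power. The law $P$, the mechanism $\pi$ and the working model $m$ may depend on $n$.

**Condition (L).** For some $\gamma\in(0,1]$, $\sup_nE\pi^{-1-\gamma}<\infty$. Moreover $\sqrt n\,C\to h$, and $\operatorname{Cov}(I_1)\to\Gamma\ne0$ in trace norm.

Let $G\sim\mathcal N(0,\Gamma)$ and let $t_\alpha$ be the $(1-\alpha)$-quantile of $\|G\|$.

**Theorem 6.** *Algorithm 2 is valid for every $n$, $\pi$ and $m$. It is exact if $\tau\le\varepsilon$. If $\ell\to\infty$, $\ell=O(\log n)$ and (L) holds, then*
$$E\big|T-\mathbf 1\{\|L_n\|>t_\alpha\}\big|\to0,\qquad ET\to\mathbb P(\|h+G\|>t_\alpha).\tag{5}$$
*When $n\varepsilon^2\to\infty$, the choice $\ell=\lfloor\min\{\log n,(n\varepsilon^2)^{1/8}\}\rfloor$ gives both exactness and (5).*

*Proof.* **Step 1: size.** We have $\|\nabla u_j\|\le\ell$, $\|\xi_j\|\le6\ell/(\tau\sqrt n)$ and $d_j\le4\ell/\sqrt n$. Each increment in (2) is therefore at most $b$ in absolute value, and $M_j\in[0,1]$.

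Define $\xi_j^\circ$ like $\xi_j$, but with $\psi(Y_i)$ in place of $U_i^\tau$ whenever $\pi_i<\tau$. Since $E(U_i\mid X_i,Y_i)=\psi(Y_i)$,
$$E\xi_j^\circ=(\ell-1)C/\sqrt n,\qquad\|\xi_j-\xi_j^\circ\|\le d_j .$$
The increment in (2) is at most $\langle\nabla u_j(S_{j-1}),\xi_j^\circ\rangle$, which has conditional mean zero under the null. Equality holds if $\tau\le\varepsilon$. Thus $M_j$ is a supermartingale, and a martingale in the latter case.

**Step 2: linearization.** We show that
$$E\|S_J-L_n\|^2\to0.\tag{6}$$
Condition (L) gives $q=P(\pi<\tau)=O(\tau^{1+\gamma})$ and $E[\pi^{-1}\mathbf 1\{\pi<\tau\}]=O(\tau^\gamma)$. Replacing $U_i^\tau$ by $U_i$ changes each $\xi_j$ by a variable whose mean has norm $O(\ell q/\sqrt n)$ and whose second moment is $O(\ell^2\tau^\gamma/n)$. The change in $S_J$ has second moment $O(nq^2+\ell\tau^\gamma)=o(1)$.

Within a block,
$$\sum_i\{\phi(A_i)-\bar\phi\}\otimes U_i=\sum_iI_i-\ell(\bar\phi-\mu_A)\otimes(\bar U-\mu_Y).$$
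The subtracted term has mean $C$. Its second moment is $\ell^{-2}$ times a fourfold sum over the block. At most $3\ell^2$ summands are nonzero, and each is at most $4E\|U_1-\mu_Y\|^2$, so this moment is bounded.

There are $O(n/\ell)$ such terms, and $O(n/\ell)$ patients lie outside the main blocks. After division by $\sqrt n$, each of these two contributions has mean of norm $O(\sqrt n\|C\|/\ell)$ and total variance $O(1/\ell)$. This proves (6).

Lyapunov's theorem applies to the projections of $L_n$, and convergence of the covariances in trace norm gives tightness. Hence $L_n\Rightarrow h+G$. By (6), also
$$\Gamma':=J\,E(\xi_1\otimes\xi_1)=\operatorname{Cov}(S_J)+J^{-1}ES_J\otimes ES_J\to\Gamma$$
in trace norm.

**Step 3: the pilot.** Call a quantity *negligible* if it is $O_P(n^{-c})$ for some $c>0$. Multiplication by a power of $\ell$ preserves this property. For $k=3,4$ we have $E\|U_1^\tau\|^k=O(\tau^{2+\gamma-k})$, and therefore
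$$J\,E\|\xi_1\|^k=O(\ell^{k-1}n^{-\gamma/2}).\tag{7}$$
For a self-adjoint trace-class operator $D$, write $|D|_*=|\operatorname{tr}D|+\|D\|_{\rm HS}$. Since $E|\hat\Gamma-\Gamma'|_*^2\le4(J^2/J_0)E\|\xi_1\|^4$ and $J/J_0\le\ell$, the quantity $|\hat\Gamma-\Gamma'|_*$ is negligible.

The $k$th derivatives of $v$ and $u_j$ are uniformly $O(\ell^k)$ for $k\le3$. The Hessian of $v$ at $s$ is a combination of the identity and $s\otimes s/N(s)^2$, with coefficients $O(\ell^2)$. Averaging over $\hat G$ gives
$$|\operatorname{tr}\{\nabla^2u_j(s)D\}|=O(\ell^2)\,|D|_*,\tag{8}$$
uniformly in $j$ and $s$.

For fixed $k$ and $t$, the function $f(s)=\Phi(k\{N(s)-t\})$ satisfies the same Hessian bound with a fixed constant. Differentiating $Ef(\sqrt r\,\hat G+\sqrt{1-r}\,G)$ in $r$, with $G$ independent of $\hat G$, gives
$$E_{\hat G}f(\hat G)-Ef(G)=O(|\hat\Gamma-\Gamma|_*)=o_P(1).$$
As $k$ and $t$ are arbitrary, the conditional law of $N(\hat G)$ converges weakly, in probability, to that of $N(G)$. Since $\Gamma\neq0$, the distribution function of $\|G\|$ is continuous and strictly increasing on $(0,\infty)$. Hence $\hat t\to(1+t_\alpha^2)^{1/2}$ in probability.

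**Step 4: tracking.** Put
$$r_j=u_j(S_j)-u_{j-1}(S_{j-1})-\langle\nabla u_j(S_{j-1}),\xi_j\rangle .$$
Since $u_{j-1}(s)=E_{\hat G}\,u_j(s+\hat G/\sqrt J)$, two Taylor expansions give, for every data set,
$$r_j=\tfrac12\operatorname{tr}\big[\nabla^2u_j(S_{j-1})(\xi_j\otimes\xi_j-\hat\Gamma/J)\big]+O\big(\ell^3\{\|\xi_j\|^3+(\operatorname{tr}\hat\Gamma/J)^{3/2}\}\big).\tag{9}$$

The sum of the remainders is negligible by (7). By (8), replacing $\hat\Gamma$ with $\Gamma'$ changes all partial sums by a negligible amount. The trace terms are then martingale differences with total variance $O(\ell^4JE\|\xi_1\|^4)$. Doob's inequality and (7) show that $\max_k|\sum_{j\le k}r_j|$ is negligible. So is $\ell\sum_jd_j$, whose mean is at most $4\ell\sqrt n\,q$.

As long as (2) has been applied at every step,
$$M_k=u_k(S_k)-\sum_{j\le k}(r_j+\ell d_j).$$
Now $1/\ell\le u_k\le1-1/\ell$, while $b=10/\ell^2$ for large $n$. With probability tending to one, (2) is therefore applied throughout, and $T=v(S_J)+o_P(1)$.

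Finally, $\|h+G\|$ has no atoms, as one sees by conditioning on all but one nondegenerate coordinate of $G$ in an eigenbasis of $\Gamma$. Together with (6) and the limit of $\hat t$, this gives $v(S_J)-\mathbf 1\{\|L_n\|>t_\alpha\}\to0$ in probability. All these variables are bounded, so (5) follows. ∎

### A.2 Unknown logistic mechanism

Exactness and validity are now required for every value of the coefficient. A single unknown coefficient, confined to an arbitrarily short interval, already rules out useful exact tests.

**Theorem 7.** *Let $\pi_\theta(x)=1/(1+e^{-g(x)-\theta w(x)})$, where $g$ and $w$ are known real functions and $\theta$ ranges over a nondegenerate interval. Suppose that $w(a,\cdot)$ takes uncountably many values for every $a$. If $T$ is exact for every $\theta$, then $E_{P,\theta}T=\alpha$ for every $P$ and $\theta$.*

*Proof.* First let $P$ have finite support. Let $\Lambda$ be the rational span of the values of $w$ on the support of $X$. The rational span of a finite set is countable. We can therefore choose points $z_j$ successively so that the numbers $w_j=w(a_j,z_j)$ are rationally independent modulo $\Lambda$.

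Lemma 1 with $Q=P_Y$ gives (3) for every $\theta$. Put
$$t_j=e^{g(a_j,z_j)+\theta w_j},\qquad D(\theta)=\prod_{x\in\operatorname{supp}P_X}\{1+e^{g(x)+\theta w(x)}\}.$$
Subtract $\alpha$ from both sides of (3) and multiply by $\{D(\theta)\prod_j(1+t_j)\}^n$. The result is a finite sum over multi-indices,
$$\sum_{k}H_k(\theta)\prod_jt_j^{k_j}=0,$$
where each $H_k$ is a linear combination of functions $e^{\theta\lambda}$ with $\lambda\in\Lambda$.

The $j$th component of $\nu^{\pi_\theta}$ carries the factor $t_j/(1+t_j)$. The constant coefficient is consequently
$$H_0(\theta)=D(\theta)^n(E_{P,\theta}T-\alpha).$$
For $k\neq0$, the exponents of the $k$th summand lie in $\Lambda+\sum_jk_jw_j$, which is disjoint from $\Lambda$. Exponentials with distinct exponents are linearly independent on an interval. Hence $H_0\equiv0$, which proves the claim for finitely supported $P$.

For general $P$, apply this to the empirical measure of an independent sample from $P$. Average over that sample and let its size tend to infinity, as in the proof of Theorem 2. ∎

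**Theorem 8.** *Algorithm 3 is valid for every $n$, $\theta_0$ and $m$, without conditions on the covariates.*

*Suppose in addition that $\theta_0$ is fixed, $w(X)$ is uniformly bounded, and the eigenvalues of $E\,w(X)w(X)^\top$ are bounded away from zero. If (L) holds, $\ell\to\infty$, $\ell=O(\log n)$, and*
$$\ell^5e_n\to0,\qquad e_n=E\|m(X)-m^*(X)\|,$$
*then Algorithm 3 satisfies (5).*

Since $\ell$ may grow arbitrarily slowly, any prescribed rate of consistency for $m$ suffices.

*Proof.* **Validity.** Put $V(\theta)=\sum_i\{R_i-\pi_\theta(X_i)\}w(X_i)$. Given the covariates, $E\|V(\theta_0)\|^2\le\frac14\sum_i\|w(X_i)\|^2$. By Markov's inequality, $\mathbb P(\theta_0\notin\hat\Theta)\le1/\ell$.

Step 1 of Theorem 6 applies to $T_{\theta_0}$ whatever weights the pilot uses. The infimum defining $T$ is universally measurable, and under the null
$$ET\le ET_{\theta_0}+\mathbb P(\theta_0\notin\hat\Theta)\le\alpha .$$

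**Size of the confidence set.** For a unit vector $e$, the function $t\mapsto e^\top\{V(\theta_0)-V(\theta_0+te)\}$ is nondecreasing. With probability tending to one it is at least $cnt$ for all $e$ and $0\le t\le1$, for some $c>0$. On $\hat\Theta$ we have $\|V\|=O(\sqrt{\ell n})$. Thus, with probability tending to one, $\hat\Theta$ contains $\theta_0$ and lies within distance $r=\ell/\sqrt n$ of it.

On this ball the response probabilities are bounded away from zero, so no truncation occurs for large $n$. All bounds below are uniform over the ball.

**Perturbation of the blocks.** Expanding $1/\pi_\theta=1+e^{-\theta^\top w}$ gives
$$\xi_j(\theta)-\xi_j(\theta_0)=n^{-1/2}D_j(\theta-\theta_0)+O(\ell r^2/\sqrt n),$$
where the $D_j$ are independent, identically distributed linear maps of norm $O(\ell)$. Given the covariates, $R_i\{\psi(Y_i)-m(X_i)\}$ has mean $\pi_i\{m^*(X_i)-m(X_i)\}$. Hence $\|ED_j\|=O(\ell e_n)$. Doob's inequality, applied to each of the finitely many columns of $D_j-ED_j$, yields
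$$\max_j\|S_j(\theta)-S_j(\theta_0)\|=O(\ell e_n)+\text{negligible}.\tag{10}$$

Also $\|\xi_j(\theta)\|=O(\ell/\sqrt n)$ and $\|\xi_j(\theta)-\xi_j(\theta_0)\|=O(\ell r/\sqrt n)$, so
$$\sum_j\big\|\xi_j(\theta)^{\otimes2}-\xi_j(\theta_0)^{\otimes2}\big\|_{\rm tr}=O(\ell r).\tag{11}$$

The pilot estimate has error $O_P(\sqrt{\ell/n})$. By the calculation giving (11), its effect on $\hat\Gamma$ is negligible in trace norm. Steps 2 to 4 of Theorem 6 therefore hold for $T_{\theta_0}$, whose nominal level tends to $\alpha$.

**Uniform tracking.** The expansion (9) holds for every $\theta$, and its remainders have a uniformly negligible sum. The Hessians of the $u_j$ are $O(\ell^3)$-Lipschitz, and $\sum_j\|\xi_j(\theta_0)\|^2+\operatorname{tr}\hat\Gamma=O_P(1)$. By (10) and (11), the partial sums of the trace terms at $\theta$ differ from those at $\theta_0$ by
$$O_P(\ell^4e_n)+\text{negligible}=o_P(1/\ell).$$

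As in Step 4, with probability tending to one the recursion never stops for any $\theta$ in the ball. Since $v$ is $\ell$-Lipschitz, (10) gives
$$T_\theta=v(S_J(\theta))+o_P(1)=v(S_J(\theta_0))+o_P(1)$$
uniformly in $\theta$. Hence $T-T_{\theta_0}\to0$ in probability, and (5) follows. ∎
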